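# Fractional-Power Complexity Bounds for a Class of Nonlinear Quasivariational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Huang gave a matrix inequality under which an affine quasivariational inequality with a moving set has a convex regularized gap function. We study smooth nonlinear problems whose Jacobians are bounded and satisfy the strict form of this inequality uniformly. Let $\kappa$ be the condition number, and let $h$ be the Lipschitz constant of the Jacobians times the initial residual. The classical global bound for Newton's method is linear in $h$. For every fixed $\kappa>1$, we give a deterministic method that halves the residual with $O(1+h^{\theta_+})$ evaluations of the data and their Jacobians, where $\theta_+<1$. In dimension of order $h^2\ln h$, every randomized method needs $\Omega(h^{\theta_-})$ evaluations, where $\theta_->0$, even if it receives derivatives of all orders. Both exponents have order $\kappa-1$ as $\kappa\to1$, and both tend to one as $\kappa\to\infty$. The lower bound also applies to expected residual minimization.

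## 1. Introduction

Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F,m:\mathbb R^n\to\mathbb R^n$. The quasivariational inequality problem (QVIP) with moving set $S+m(x)$ asks for $x\in S+m(x)$ such that

$$\langle F(x),y-x\rangle\ge0\qquad\forall y\in S+m(x).\tag{1.1}$$

Its solutions are the zeros of the natural residual

$$R(x)=x-\operatorname{Proj}_{S+m(x)}\bigl(x-F(x)\bigr).\tag{1.2}$$

When $F$ is random, expected residual minimization (ERM) [1] minimizes the mean of a merit function, such as the regularized gap function [2]. The main difficulty is to find a global minimizer. Agdeppa, Yamashita and Fukushima [3] obtained convex ERM models for affine variational inequalities. Ma and Huang [4] treated moving sets. They proved that the gap function is differentiable for all smooth $F$ and $m$. For $F(x)=Mx+q$ and $m(x)=Nx$, they also proved that it is strongly convex, for a suitable regularization parameter, when

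$$M^T(I-N)+(I-N)^TM\succ0.\tag{1.3}$$

Unlike the smallness conditions of Nesterov and Scrimali [5] and Wachsmuth [6], condition (1.3) requires neither a monotone $F$ nor a slowly moving set. We ask how much of the resulting tractability survives for nonlinear data. Our assumptions are the following, for all $x$:

- **(A1)** $F'(x)^T(I-m'(x))+(I-m'(x))^TF'(x)\succeq2I$;
- **(A2)** $\|F'(x)\|\le\kappa$ and $\|I-m'(x)\|\le\kappa$;
- **(A3)** $F'$ and $m'$ are $K$-Lipschitz with $K>0$, and the starting point satisfies $K\|R(x_0)\|\le h$.

Any uniform positive lower bound in (A1) and any two bounds in (A2) can be brought to this form by rescaling $F$ and the pair $(I-m,S)$. Problems built on such monotone pairs of mappings are classical; see Pang and Yao [7].

A *query* returns the values and derivatives of $F$ and $m$ at one point. A method knows $S,\kappa,K,x_0$, and we count only its queries. If $m$ is affine, the substitution $u=x-m(x)$ gives a strongly monotone variational inequality. The projection method then converges linearly, at a rate independent of $h$ and $n$.

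In general, the class contains all smooth systems of equations with uniformly well-conditioned Jacobians. For these, the best dimension-free bounds that we know have a first phase of order $h$. They hold for the modified Gauss–Newton method [8] and for damped Newton methods [9]. Faster global methods use further structure, such as monotonicity [10] or the Minty condition [11]. The lower bounds in [12–15] concern general fixed points, convex minimization, stationary points and nonsmooth minimization, and do not cover (A1)–(A3) with fixed $\kappa$.

We show that the worst-case cost lies between two fractional powers of $h$.

**Theorem 1.1.** *For every $\kappa>1$ there are exponents $0<\theta_-\le\theta_+<1$ and a constant $A$, depending only on $\kappa$, with the following properties.*

(i) *Under* (A1)–(A3), *for every $\varepsilon\in(0,1/2]$, a deterministic method using values and Jacobians finds $x$ with $\|R(x)\|\le\varepsilon\|R(x_0)\|$ in at most*

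$$A\bigl(h^{\theta_+}+\ln(1/\varepsilon)\bigr)$$

*queries.*

(ii) *Let $h\ge A$ and $n\ge Ah^2\ln h$, and fix any nonempty closed convex $S\subseteq\mathbb R^n$. Consider a randomized method that makes at most $h^{\theta_-}/A$ queries and receives derivatives of all orders. There are $C^\infty$ data satisfying* (A1)–(A3) *on which, with probability at least $3/4$, its output satisfies $\|R(x)\|>\frac12\|R(x_0)\|$.*

(iii) *There are absolute constants $c,C>0$ such that*

$$c(\kappa-1)\le\theta_-\le\theta_+\le C(\kappa-1)\qquad(1<\kappa\le2),\tag{1.4}$$

$$1-\frac{C}{\ln\kappa}\le\theta_-\le\theta_+\le1-\frac1{400\kappa^2}\qquad(\kappa>1).\tag{1.5}$$

Thus the linear Newton bound can be improved by a power for each fixed condition number, but no exponent below one works for all condition numbers. Moreover, no dimension-free bound polylogarithmic in $h$ is possible, however close $\kappa$ is to one.

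The upper bounds use recursive extrapolation. Their analysis borrows the square-function idea from Jones's work on rectifiable curves [16], and a midpoint estimate of the kind studied by John [17]. The lower bound uses planar maps whose rotation depends on scale, as in [17, 18], and the random rotation technique of [14]. Its main ingredient is Lemma 4.5, which combines arbitrarily many such maps without increasing their distortion.

Section 2 reduces (1.1) to smooth equations. Section 3 proves the upper bounds. Section 4 constructs the hard mappings, and Section 5 derives the lower bounds and the consequences for stochastic problems.

## 2. Preliminaries

Norms are Euclidean norms or the induced operator norms. The vectors $e_i$ form the standard basis, and $\Pi_i$ is the projection onto the first $i$ coordinates. We use Hadamard's theorem in the following form; see [19, Section 5.3].

**Lemma 2.1.** *If $W:\mathbb R^n\to\mathbb R^n$ is $C^1$ and all singular values of $W'(x)$ are at least $\mu>0$ for every $x$, then $W$ is a diffeomorphism of $\mathbb R^n$ and $W^{-1}$ is $(1/\mu)$-Lipschitz.*

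The next lemma is a form of Peaceman–Rachford splitting [20]. Put

$$v=I-m,\qquad W=\frac{v+F}2,\qquad V=\frac{v-F}2,\qquad Q(x)=\operatorname{Proj}_S(2V(x))-V(x).\tag{2.1}$$

**Lemma 2.2.** *Under* (A1)–(A3), *the Jacobian $W'$ is $K$-Lipschitz and*

$$\|d\|\le\|W'(x)d\|\le\kappa\|d\|\qquad\forall x,d.\tag{2.2}$$

*Moreover, $R=W-Q$ and*

$$\|Q(x)-Q(z)\|\le\Bigl(1-\frac1{2\kappa^2}\Bigr)\|W(x)-W(z)\|.\tag{2.3}$$

*Consequently,* (1.1) *has a unique solution, and $\|x-z\|\le2\kappa^2\|R(x)-R(z)\|$.*

*Proof.* The Lipschitz bound and the upper bound in (2.2) are immediate. By (A1),

$$\|W'd\|^2-\|V'd\|^2=\langle F'd,v'd\rangle\ge\|d\|^2.$$

This gives the lower bound in (2.2), and also $\|V'd\|\le\sqrt{1-\kappa^{-2}}\,\|W'd\|$. By Lemma 2.1, $V\circ W^{-1}$ is defined on $\mathbb R^n$, and it is $\sqrt{1-\kappa^{-2}}$-Lipschitz. Since $2\operatorname{Proj}_S-I$ is nonexpansive, (2.3) follows.

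Finally, $R=v-\operatorname{Proj}_S(v-F)=W-Q$. Thus $R\circ W^{-1}$ is the identity minus a contraction, which gives the last two assertions. □

We also need the standard estimate for a damped Newton step [9].

**Lemma 2.3.** *Let $W$ satisfy* (2.2) *with $W'$ being $1$-Lipschitz, and let $r=\|W(x)-y\|>0$. Put*

$$x^+=x+t\,W'(x)^{-1}(y-W(x)),\qquad t=\min\{1,1/r\}.$$

*Then $\|W(x^+)-y\|$ is at most $r-\frac12$ if $r\ge1$, and at most $r^2/2$ if $r\le1$.*

*Proof.* The step has length at most $tr$. Taylor's formula bounds the new residual by $(1-t)r+t^2r^2/2$. □

## 3. Upper Bounds by Recursive Extrapolation

In Theorems 3.1 and 3.2, $W$ is any map satisfying (2.2) with a $K$-Lipschitz Jacobian. We are given a target $y$ and an already queried point $x$, with residual $r=\|W(x)-y\|$. Replacing $W$ by $KW(\cdot/K)$, we may take $K=1$ in the proofs.

**Theorem 3.1.** *Let $\eta=1/(400\kappa^2)$ and $\theta=1-\eta$. A queried point with residual at most $r/2$ can be found with at most $2+8(Kr)^\theta$ further queries.*

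*Proof.* Put $r_0=2/\eta$. Since $\eta\le1/400$, we have $r_0^\eta\le800^{1/400}<1.02$. The following procedure returns a queried point with residual at most $1$.

**Solve$(x,y)$.**

1. If $r\le r_0$, take damped Newton steps until the residual is at most $1$, and return the result.
2. Otherwise put $\bar y=(W(x)+y)/2$ and compute $x_1=\mathrm{Solve}(x,\bar y)$.
3. Query $x_2=2x_1-x$. If $\|W(x_2)-y\|\le r/4$, return $\mathrm{Solve}(x_2,y)$. Otherwise return $\mathrm{Solve}(x_1,y)$.

Every recursive call has residual at most $r/2+1\le r-1$, so the procedure terminates. Let $G=W^{-1}$, which is $1$-Lipschitz. Define

$$\Psi(x,y)=r^\theta(8-\sigma^2),\qquad\sigma=\frac{\|G(y)-x\|}{r}\le1,\tag{3.1}$$

with $\Psi=0$ when $r=0$. We prove by induction on $\lceil r\rceil$ that Solve makes at most $\Psi(x,y)$ queries.

If $r\le r_0$, Lemma 2.3 bounds the cost by $2r\le2r_0^\eta r^\theta\le7r^\theta\le\Psi(x,y)$. Now let $r>r_0$. If the test in Step 3 succeeds, the cost is at most

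$$8(r/2)^\theta+8(r/4)^\theta+1\le6\cdot4^\eta r^\theta+1\le7r^\theta.$$

Suppose that the test fails. Put

$$p=\frac2r\bigl(G(\bar y)-x\bigr),\qquad q=\frac2r\bigl(G(y)-G(\bar y)\bigr).$$

Then $\|p\|,\|q\|\le1$ and $\sigma=\|p+q\|/2$. Also $\|x_1-G(\bar y)\|\le1$, and

$$x_2-G(y)=2\bigl(x_1-G(\bar y)\bigr)+\frac r2(p-q).$$

Failure of the test gives $\|x_2-G(y)\|>r/(4\kappa)$. Hence $\|p-q\|/2\ge1/(4\kappa)-2/r\ge1/(5\kappa)$. The parallelogram identity yields

$$\frac{\|p\|^2+\|q\|^2}2\ge\sigma^2+16\eta.\tag{3.2}$$

The first recursive call has $\Psi(x,\bar y)=(r/2)^\theta(8-\|p\|^2)$. For the second, the ratio in (3.1) is at least

$$\frac{r\|q\|/2-1}{r/2+1}\ge\|q\|-\frac4r,$$

so its square is at least $\|q\|^2-8/r$. Therefore

$$\Psi(x_1,y)\le\Bigl(\frac r2\Bigr)^\theta\Bigl(1+\frac2r\Bigr)\Bigl(8-\|q\|^2+\frac8r\Bigr)\le\Bigl(\frac r2\Bigr)^\theta\Bigl(8-\|q\|^2+\frac{25}r\Bigr).$$

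By (3.2), $1/r\le\eta/2$ and $2^\eta\le1+\eta$, the total cost is at most

$$2^\eta r^\theta(8-\sigma^2-9\eta)+1\le r^\theta(8-\sigma^2-\eta)+1.$$

Since $\eta r^\theta\ge2/r_0^\eta>1$, this is at most $\Psi(x,y)$. The induction is complete.

If $r\ge2$, Solve halves the residual. If $r<2$, two damped Newton steps do so. □

When $\kappa$ is close to one, we can extrapolate over many scales at once.

**Theorem 3.2.** *Suppose that $j=\lfloor1/(23(\kappa^2-1))\rfloor\ge2$. A queried point with residual at most $r/4$ can be found with at most $1+6(2Kr)^{1/j}$ further queries.*

*Proof.* Put $\delta=\kappa^2-1$ and $D(u)=W(x+u)-W(x)$. The map $D$ is onto, fixes the origin, and multiplies distances by factors in $[1,\kappa]$. Polarization gives

$$|\langle D(u),D(w)\rangle-\langle u,w\rangle|\le\delta(\|u\|^2+\|w\|^2).\tag{3.3}$$

If $e=D(2u)-2D(u)$ is nonzero, choose $w$ with $D(w)=\|u\|e/\|e\|$. Then $\|w\|\le\|u\|$, and two applications of (3.3) give

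$$\|u\|\|e\|=\langle e,D(w)\rangle\le9\delta\|u\|^2.$$

Thus $\|D(2u)-2D(u)\|\le9\delta\|u\|$ for all $u$. Telescoping, we obtain

$$\|D(2^ju)-2^jD(u)\|\le\tfrac92\,j\delta\,2^j\|u\|\le\tfrac15\,2^j\|u\|.\tag{3.4}$$

We now define a procedure that divides the residual by four. If $r\le1/2$, one Newton step suffices. Otherwise, call the procedure at $x$ with target $W(x)+2^{-j}(y-W(x))$. Its output $x+u$ satisfies

$$\|2^jD(u)-(y-W(x))\|\le r/4,\qquad 2^j\|u\|\le5r/4.$$

By (3.4), the point $x+2^ju$ has residual at most $r/2$. Query it and repeat this halving step once.

Let $N(r)$ be the largest cost for residuals at most $r$. Then $N(r)\le1$ for $r\le1/2$, and $N(r)\le2N(2^{-j}r)+2$ otherwise. For $r>1/2$, this gives

$$N(r)+2\le3\cdot2^{\lceil\log_2(2r)/j\rceil}\le6(2r)^{1/j}.\qquad\square$$

**Theorem 3.3.** *Part* (i) *of Theorem 1.1 holds with an exponent $\theta_+$ satisfying the upper bounds in* (1.4) *and* (1.5).

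*Proof.* Take $\theta_+=1/j$ when Theorem 3.2 applies, and $\theta_+=1-1/(400\kappa^2)$ otherwise. In the first case $\theta_+\le46(\kappa^2-1)$. In the second, $\kappa-1$ exceeds an absolute positive constant. Both upper bounds follow.

Use the maps in (2.1). At the current point $x$, the equation $W(z)=Q(x)$ has residual $r=\|R(x)\|$. Halving it $\lceil\log_2(8\kappa^2)\rceil$ times gives $z$ with

$$\|W(z)-Q(x)\|\le\gamma r,\qquad\gamma=1/(8\kappa^2).$$

By (2.3),

$$\|R(z)\|\le\gamma r+(1-4\gamma)(1+\gamma)r\le(1-2\gamma)r.$$

This step costs at most a constant depending on $\kappa$ times $1+(Kr)^{\theta_+}$. Repeat it and sum the geometric series. □

## 4. Construction of the Hard Mappings

A smooth map has *distortion* $\Lambda$ if all singular values of its Jacobian lie in $[\Lambda^{-1},\Lambda]$ everywhere. We write $E_g(z)=g(z)-g'(z)z$.

**Definition 4.1.** A *gate of type $(\alpha,\beta,\sigma)$* is a $C^\infty$ map $g=(g_1,g_2):\mathbb R^2\to\mathbb R^2$, with $g''$ and $E_g$ bounded, such that:

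- **(G1)** $g$ is the identity on $[-\alpha,\alpha]\times[-\beta,\beta]$.
- **(G2)** If $|a|\le\alpha$, then $\partial_ag(a,b)$ is a unit vector orthogonal to $\partial_bg(a,b)$. If $|b|\le\beta$, then $\partial_bg(a,b)$ is a unit vector orthogonal to $\partial_ag(a,b)$.
- **(G3)** If $|g_1(a,b)|>\sigma$, then $|b|>\beta$ and $g'(a,b)=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

The rescaled map $sg(\cdot/s)$ is a gate of type $(s\alpha,s\beta,s\sigma)$ with the same distortion.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le5/4$. The implied constants in the next two lemmas are absolute.

**Lemma 4.2.** *For all sufficiently small $\epsilon>0$, there is a gate of type $(1,1,6e^{1/\epsilon})$ with distortion $1+O(\epsilon)$.*

*Proof.* Identify $(a,b)$ with $z=a+ib$. Put

$$\phi(r)=\frac\pi2\chi\bigl(\epsilon\ln(r/3)\bigr),\qquad g_0(z)=ze^{-i\phi(|z|)},\qquad r_1=3e^{1/\epsilon}.$$

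Then $g_0(z)=z$ for $|z|\le3$, and $g_0(z)=-iz$ for $|z|\ge r_1$. Since $r\phi'$ and $r^2\phi''$ are $O(\epsilon)$, the Jacobian of $g_0$ is within $O(\epsilon)$ of the rotation $e^{-i\phi(|z|)}$.

We correct $g_0$ near the axes. Let $\gamma(a)=g_0(a)$ and

$$p(a+ib)=\gamma(a)+ib\,\frac{\gamma'(a)}{|\gamma'(a)|}.$$

The vector $\partial_bp$ is the unit normal to $\gamma$, and $\partial_ap$ is tangent to $\gamma$. We have $\gamma'=e^{-i\phi(|a|)}+O(\epsilon)$ and $\gamma''=O(\epsilon)$. Hence $p-g_0$ has derivative $O(\epsilon)$ on the strip $|b|\le2$. It vanishes on the real axis, so it is itself $O(\epsilon)$ on this strip. It also vanishes on the parts of the strip where $|a|\le2$ or $|a|\ge r_1$.

Define

$$\zeta(z)=\bigl(1-\chi(|b|-1)\bigr)\bigl(p(z)-g_0(z)\bigr),\qquad g(z)=g_0(z)+\zeta(z)+i\zeta(-iz).$$

Then $g$ has distortion $1+O(\epsilon)$ and satisfies (G1). It equals $p(z)$ for $|b|\le1$ and $ip(-iz)$ for $|a|\le1$, which gives (G2).

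Outside the disk of radius $r_1+2$ we have $g(z)=-iz$, and inside it $|g|\le2r_1$. This proves (G3) and the boundedness of $g''$ and $E_g$. □

**Lemma 4.3.** *For every $\alpha\ge1$, there is a gate of type $(\alpha,1,\alpha+26)$ with distortion $O(\alpha)$.*

*Proof.* Consider the orthonormal frame

$$\tau(t)=(\cos t,-\sin t),\qquad\nu(t)=(\sin t,\cos t),$$

for which $\tau'=-\nu$ and $\nu'=\tau$. Put $\ell=\alpha+24$ and

$$\varphi(a)=\frac\pi2\chi\Bigl(\frac{|a|-\alpha-16}8\Bigr),\qquad\phi(a,b)=\varphi(a)+\chi(b-1)\Bigl(\frac\pi2-\varphi(a)\Bigr).$$

Note that $|\varphi'|\le1/4$. With $P=\int_0^\ell\tau(\varphi(t))\,dt$, define for $b\ge-1$

$$\hat g(a,b)=P-\int_a^\ell\tau(\phi(t,b))\,dt+b\,\nu(\phi(a,b)).\tag{4.1}$$

Differentiation gives

$$\partial_a\hat g=(1+b\phi_a)\tau(\phi),\qquad\partial_b\hat g=\nu(\phi)+b\phi_b\tau(\phi)+\int_a^\ell\phi_b(t,b)\,\nu(\phi(t,b))\,dt.\tag{4.2}$$

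We have $|b\phi_a|\le1/2$, because $\phi_a=0$ for $b\ge2$. Also $\phi_b\ge0$, and $\phi_b(t,b)=0$ unless $|t|\le\ell$ and $1\le b\le2$. All the angles lie in $[0,\pi/2]$. It follows that

$$\langle\partial_b\hat g,\nu(\phi)\rangle\ge1,\qquad\|\partial_b\hat g\|=O(\alpha).$$

In the frame $(\tau(\phi),\nu(\phi))$, the Jacobian is triangular, with diagonal entries at least $1/2$ and all entries $O(\alpha)$. Thus $\hat g$ has distortion $O(\alpha)$.

For $|a|\le\alpha+16$, the tangential component $\langle\partial_b\hat g,\tau(\phi)\rangle$ does not depend on $a$. It equals

$$\vartheta(b)=b\phi_b(0,b)+\int_{\alpha+16}^\ell\phi_b(t,b)\sin\bigl(\phi(t,b)-\phi(0,b)\bigr)\,dt,$$

and $0\le\vartheta(b)\le5\pi\chi'(b-1)$. Hence $\xi(b)=\int_0^b\vartheta$ takes values in $[0,16]$. Set

$$g(a,b)=\hat g(a-\xi(b),b)\qquad(b\ge-1).$$

This shear changes the distortion by a bounded factor. For $|a|\le\alpha$ it removes the tangential component of $\partial_b\hat g$, while $\partial_ag$ remains a unit vector.

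For $|b|\le1$ we have

$$g(a,b)=\int_0^a\tau(\varphi(t))\,dt+b\,\nu(\varphi(a)).$$

This formula gives (G1) and the second half of (G2). It is odd in $(a,b)$, so $g(-a,-b)=-g(a,b)$ extends $g$ smoothly to the plane and preserves these properties.

For $b\ge2$, formula (4.1) gives $g(a,b)=(b,-a)+\text{constant}$. For $0\le b\le2$, the first component of the integral in (4.1) lies in $[0,2P_1]$. Thus $|g_1|\le P_1+2\le\alpha+26$ there. Together with oddness, this proves (G3).

Finally, $g$ is affine on each half-plane $\pm b\ge2$. For large $a$ of either sign, it is $(0,-a)$ plus a smooth function of $b$. Hence $g''$ and $E_g$ are bounded. □

We next describe maps that reveal their coordinates one at a time. In $\mathbb R^T$, let

$$Z_i=\{x:|x_j|<1\text{ for all }j>i\}.$$

**Definition 4.4.** A *chain of length $T$ and width $s\ge1$* is a $C^\infty$ map $\Phi:\mathbb R^T\to\mathbb R^T$ such that:

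- **(C1)** $\Phi$ is the identity on $Z_0$. For $0\le i<T$ and $x\in Z_i$,
$$\Phi(x)-x=\Pi_{i+1}\bigl(\Phi(\Pi_{i+1}x)-\Pi_{i+1}x\bigr).$$
- **(C2)** If $|\Phi_1(x)|>s$, then $|x_T|>1$, $\Phi'(x)e_T=e_1$ and $\nabla\Phi_1(x)=e_T$.

The identity on $\mathbb R$ is a chain of length one and width one. A chain remains a chain when its width is increased.

**Lemma 4.5.** *Let $\Phi^A,\Phi^B$ be chains of lengths $T_A,T_B$ and widths $\alpha,\beta$. Let $g$ be a gate of type $(\alpha,\beta,\sigma)$. Suppose that all three maps have distortion $\Lambda$. Define $\Phi$ by applying $\Phi^A\oplus\Phi^B$ and then applying $g$ to the first coordinates of the two blocks. Then $\Phi$ is a chain of length $T_A+T_B$ and width $\sigma$, with the same distortion $\Lambda$.*

*Proof.* Write $x=(x_A,x_B)$, $a=\Phi^A_1(x_A)$ and $b=\Phi^B_1(x_B)$.

Let $x\in Z_i$. If $i<T_A$, then $|a|\le\alpha$ by (C2), while $\Phi^B(x_B)=x_B$ and $|b|<1$. By (G1), $\Phi=\Phi^A\oplus I$ on $Z_i$, and (C1) follows. If $i\ge T_A$, apply (C1) to $\Phi^B$ with index $i-T_A$. The gate involves only coordinates $1$ and $T_A+1\le i+1$, so (C1) again holds for $\Phi$.

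If $|\Phi_1(x)|>\sigma$, then (G3) gives $|b|>\beta$. Combining the Jacobian in (G3) with (C2) for $\Phi^B$ proves (C2) for $\Phi$.

It remains to bound the distortion. Fix $x$ and a direction $d=(d_A,d_B)$. Call block $A$ *free* if $|a|>\alpha$, and block $B$ free if $|b|>\beta$. If a block $J$ is free, let $w_J$ be the last coordinate of $d_J$, and obtain $\tilde d_J$ by setting that coordinate to zero. Otherwise put $w_J=0$ and $\tilde d_J=d_J$. With $w=(w_A,w_B)$,

$$\|d\|^2=\|\tilde d_A\|^2+\|\tilde d_B\|^2+\|w\|^2.\tag{4.3}$$

For a free block, (C2) gives

$$(\Phi^J)'d_J=w_Je_1+(\Phi^J)'\tilde d_J,$$

where the last vector has first coordinate zero. For a block that is not free, (G2) says that its column of $g'$ is a unit vector orthogonal to the other column. In all four cases, therefore,

$$\|\Phi'd\|^2=\|(\Phi^A)'\tilde d_A\|^2+\|(\Phi^B)'\tilde d_B\|^2+\|g'w\|^2.\tag{4.4}$$

Each term of (4.4) lies between $\Lambda^{-2}$ and $\Lambda^2$ times the corresponding term of (4.3). □

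**Theorem 4.6.** *For every $\kappa>1$ there are an integer $k\ge2$ and numbers $L\ge2k$, $\Lambda<\sqrt\kappa$ and $B$ with the following property. For every integer $d\ge1$, there is a chain $\Phi$ of length $k^d$, width $L^d$ and distortion $\Lambda$ such that*

$$\|\Phi''\|\le B,\qquad\|E_\Phi\|\le BL^d.\tag{4.5}$$

*The exponent $\theta_-=\ln k/\ln L$ can be chosen to satisfy the lower bounds in* (1.4) *and* (1.5).

*Proof.* We use numbers $1=\alpha_1<\dots<\alpha_k\le L$ and gates of types $(\alpha_i,1,\alpha_{i+1})$, all with distortion $\Lambda<\sqrt\kappa$. There are two choices, in which $c$ is a small absolute constant.

- Lemma 4.2, with $\epsilon=c\min\{\kappa-1,1\}$, gives $k=2$ and $L=6e^{1/\epsilon}$. The exponent $\ln k/\ln L$ has order $\epsilon$.
- For large $\kappa$, Lemma 4.3 gives $k=\lfloor c\sqrt\kappa\rfloor$, $\alpha_i=1+26(i-1)$ and $L=26k$. The exponent is $1-\ln26/\ln(26k)$.

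Taking the better available choice gives both bounds on $\theta_-$.

Given a chain of width $L^j$, rescale these gates by $L^j$. Using Lemma 4.5, join $k$ copies of the chain, one after another. The result has $k$ times the length, width $L^{j+1}$ and distortion $\Lambda$. Starting from the identity on $\mathbb R$, repeat this $d$ times.

To prove (4.5), write $\Phi$ as a composition of layers, with $k-1$ layers for each $j=0,\dots,d-1$. A layer at level $j$ applies $k^{d-j-1}$ copies of one rescaled gate to disjoint pairs of coordinates. Its second derivative has norm at most $CL^{-j}$, and its $E$-function has norm at most $Ck^{d-j}L^j$. Here $C$ depends only on $\kappa$.

Every initial part of the composition is a direct sum of chains and has distortion $\Lambda$. Since $\Phi$ also has distortion $\Lambda$, every final part has Jacobian norm at most $\Lambda^2$. The chain rule and the identity $E_{f\circ g}=E_f\circ g+(f'\circ g)E_g$ give

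$$\|\Phi''\|\le Ck\Lambda^4\sum_{j<d}L^{-j},\qquad\|E_\Phi\|\le Ck\Lambda^2\sum_{j<d}k^{d-j}L^j.$$

Since $L\ge2k$, both bounds in (4.5) follow. □

## 5. Lower Bounds and Stochastic Problems

We hide the coordinates of a chain by a random rotation. A radial rescaling prevents distant queries from revealing them.

**Theorem 5.1.** *Part* (ii) *of Theorem 1.1 holds with the exponent $\theta_-$ of Theorem 4.6.*

*Proof.* Constants in this proof depend only on $\kappa$. Let $\Phi$ be a chain from Theorem 4.6, with $T=k^d$ and $s=L^d$. Choose $\zeta>0$ such that $\mu=\Lambda^{-1}-\zeta$ satisfies $\Lambda+\zeta\le\kappa\mu$. In particular, $\mu\ge1/\kappa$. Put

$$\rho=s\max\{6\kappa,B/\zeta\},\qquad\lambda(x)=\sqrt{1+\|x\|^2/\rho^2},\qquad z(x)=x/\lambda(x).$$

Then $\|z\|\le\rho$, $\|\nabla\lambda\|\le1/\rho$ and $\|\lambda''\|\le1/\rho^2$.

*The problem.* For an $n\times T$ matrix $U$ with orthonormal columns $u_1,\dots,u_T$, define

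$$\tilde\Phi(z)=z+U\bigl(\Phi(U^Tz)-U^Tz\bigr),\qquad H_0(x)=\lambda(x)\tilde\Phi(z(x)),\qquad H=\frac{H_0-4su_1}\mu.\tag{5.1}$$

The map $\tilde\Phi$ has distortion $\Lambda$ and satisfies (4.5). For a direction $w$, put $\tilde w=w-z\langle\nabla\lambda,w\rangle$, so that $\|\tilde w\|\le2\|w\|$. Differentiation gives

$$H_0'w=\tilde\Phi'(z)w+E_{\tilde\Phi}(z)\langle\nabla\lambda,w\rangle,$$

$$H_0''[w,w]=\lambda^{-1}\tilde\Phi''(z)[\tilde w,\tilde w]+E_{\tilde\Phi}(z)\,\lambda''[w,w].$$

The first formula shows that $\|H_0'-\tilde\Phi'(z)\|\le\zeta$, so the singular values of $H'$ lie in $[1,\kappa]$. The second shows that $H'$ is $K$-Lipschitz, with $K$ depending only on $\kappa$.

Fix $s_0\in S$ and set

$$F(x)=H(x),\qquad m(x)=x-s_0-H(x),\qquad x_0=0.\tag{5.2}$$

Then $I-m'=F'=H'$, so (A1) and (A2) hold. Moreover,

$$R=s_0+H-\operatorname{Proj}_S(s_0)=H.$$

Since $\Phi(0)=0$, we have $\|R(0)\|=4s/\mu$. Thus (A3) holds when $4\kappa KL^d\le h$. Take the largest such $d$. For a sufficiently large $A$ and $h\ge A$, we have $d\ge1$ and

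$$T>h^{\theta_-}/A,\qquad T+2\rho^2\ln(8T^2)\le Ah^2\ln h\le n.\tag{5.3}$$

*Halving the residual requires the last direction.* Suppose that $\|R(x)\|\le\frac12\|R(0)\|$, that is, $\|H_0(x)-4su_1\|\le2s$. Lemma 2.1 gives $\|x\|\le6s/\mu\le\rho$, so $\lambda(x)\le\sqrt2$. Therefore

$$\Phi_1(U^Tz(x))=\frac{\langle u_1,H_0(x)\rangle}{\lambda(x)}>s.$$

By (C2),

$$|\langle u_T,z(x)\rangle|>1.\tag{5.4}$$

*The directions are found one at a time.* Choose $U$ uniformly at random and fix the random seed of the method. Counting its output as a query, and repeating it if necessary, we may assume that the method produces $T$ points.

Let $H^{(i)}$ be defined by (5.1), with $\Phi$ replaced by

$$\Phi^{(i)}(y)=y+\Pi_i\bigl(\Phi(\Pi_iy)-\Pi_iy\bigr).$$

This map depends on $U$ only through $u_1,\dots,u_i$. Simulate the method, answering its $i$th query with the data (5.2) built from $H^{(i)}$. The $i$th simulated point $x^i$ depends only on $u_1,\dots,u_{i-1}$.

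Conditionally on these vectors, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. The spherical cap bound [21, Lemma 2.2] and $\|z(x^i)\|\le\rho$ give

$$P\bigl\{|\langle u_j,z(x^i)\rangle|\ge1\bigr\}\le2\exp\Bigl(-\frac{n-T}{2\rho^2}\Bigr).$$

By (5.3) and a union bound, with probability at least $3/4$,

$$U^Tz(x^i)\in Z_{i-1}\qquad(i=1,\dots,T).\tag{5.5}$$

The sets $Z_{i-1}$ are open. On the event (5.5), condition (C1) therefore shows that $H=H^{(i)}$ in a neighborhood of $x^i$. All their derivatives agree there, so by induction the real and simulated runs coincide. By (5.5), none of their points satisfies (5.4).

Averaging over the seed, we obtain a fixed $U$ on which the method fails with probability at least $3/4$. □

*Proof of Theorem 1.1.* Combine Theorems 3.3, 4.6 and 5.1. The inequality $\theta_-\le\theta_+$ follows by comparing (i) and (ii) as $h\to\infty$. □

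We return to the ERM model of [4]. With regularization parameter one and the Euclidean norm, it minimizes $\Theta(x)=\mathbb E f(x,\omega)$ over $X=\{x:x\in S+m(x)\}$, where

$$f(x,\omega)=\max_{y\in S+m(x)}\Bigl\{\langle F(x,\omega),x-y\rangle-\frac12\|x-y\|^2\Bigr\}.$$

**Corollary 5.2.** *Let $\kappa,h,n$ and the method be as in Theorem 1.1(ii), and let $S=\mathbb R^n_+$. There is an ERM problem with one scenario, satisfying* (A1)–(A3), *such that*

$$x_0\in X,\qquad\min_X\Theta=0,\qquad\|\nabla\Theta\|^2\ge2\Theta\ \text{ on }\mathbb R^n,$$

*and the output satisfies $\Theta(x)>\frac14\Theta(x_0)$ with probability at least $3/4$.*

*Proof.* In (5.2), let every coordinate of $s_0$ equal $4s/\mu$. Then $s_0+H(0)\in S$, so $x_0\in X$. Completing the square gives

$$\Theta=\tfrac12\|F\|^2-\tfrac12\operatorname{dist}(v-F,S)^2=\tfrac12\|H\|^2.$$

The singular values of $H'$ are at least one, so $\|\nabla\Theta\|\ge\|H\|$. The zero of $H$ is feasible. The last assertion follows from the proof of Theorem 5.1. □

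*Remark 5.3.* The upper bound applies to sample averages. Suppose that almost every pair $(F(\cdot,\omega),m)$ satisfies (A1), (A2) and the Lipschitz condition in (A3), and that $\mathbb E\|F(x_0,\omega)\|^2<\infty$. These conditions pass to the mean operator $\bar F$ and to every sample average.

Let $x^*$ solve (1.1) for $\bar F$, and put $\sigma^2=\mathbb E\|F(x^*,\omega)-\bar F(x^*)\|^2$. Apply Theorem 1.1(i) to the average of $N$ independent samples, stopping when its natural residual is at most $\varepsilon$. Lemma 2.2 and the nonexpansiveness of the projection give

$$\mathbb E\|x-x^*\|\le2\kappa^2\bigl(\varepsilon+\sigma/\sqrt N\bigr).$$

If the stochastic QVIP has an almost sure solution, that solution is $x^*$ and it minimizes $\Theta$. Without one, we make no claim that $x^*$ solves the ERM problem.

*Remark 5.4.* The exponents match up to a constant factor near $\kappa=1$. For large $\kappa$, we locate the distance of the best exponent from one only between $1/(400\kappa^2)$ and $C/\ln\kappa$. The lower bound also lets the dimension grow with $h$, so it does not exclude a randomized method whose cost is polynomial in $n$ and $\ln h$.
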